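# The Minimax Detection Rate of Jackknife Pseudo-Values for Dense Signals in Many Independent U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Jin test a $q$-dimensional U-statistic parameter by treating its $n$ jackknife pseudo-values as a sample. Their test detects signals of order $\sqrt{\log q/n}$. We determine how far any test based on these pseudo-values can improve this order when at least $q^{1-\beta}$ coordinates carry a signal, for fixed $0<\beta\le1/2$. We assume sub-exponential, non-degenerate kernels of fixed order $m\ge2$, independent coordinates, and $\log q=O(n^\delta)$ with $\delta<1/7$. Over this class we find the minimax signal size up to constants. For $\log q\ge(\log n)^2$ it is $\{\log q/(n\log n)\}^{(2-\beta)/3}$, whereas the raw data allow $n^{-1/2}q^{-(1-2\beta)/4}$. For $\beta<1/2$, the pseudo-values retain the raw-data rate if and only if $q=O(n^2)$. The lower bound uses one fixed bilinear kernel, and a Hermite polynomial test attains it.

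**Keywords:** high-dimensional; U-statistic; jackknife; minimax testing; moment matching

**MSC:** 62F03; 62C20

## 1. Introduction

Many high-dimensional testing problems concern parameters that are estimated by U-statistics, such as covariances, rank correlations and products of means. Following Tukey [1], Zhang and Jin [2] replace the data by jackknife pseudo-values, so that tests designed for means can be applied. They analyze a maximum-type test whose power guarantee requires a signal of order $\sqrt{\log q/n}$. (We read their condition (18) with the normalization of their condition (20).) We ask how much power can be obtained from the pseudo-values by any method.

Detection limits for means are well understood. Suppose that $q^{1-\beta}$ of $q$ independent Gaussian means are nonzero. The order $\sqrt{\log q/n}$ is optimal for $\beta>1/2$, while for $\beta\le1/2$ it falls to $n^{-1/2}q^{-(1-2\beta)/4}$ [3–5]. Unbiased quadratic statistics attain the latter rate without normality [6,7]. For Student statistics with unknown noise and $\beta>1/2$, Delaigle, Hall and Jin [8] derive a detection region for bootstrap higher criticism that is smaller than the Gaussian one. Their result concerns a particular procedure.

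Tests for U-statistic parameters fall into two groups. The first uses the raw data to estimate sums of powers of the parameter without bias [9,10]. The second relies on the jackknife and the multiplier bootstrap [2,11,12]. The closest work is that of Chakraborty and Das [13], who treat Euclidean norms and prove minimax optimality for Kendall's tau against dense Gaussian alternatives. For independent coordinates, their Gaussian approximation bound is informative when $q=o(n)$. It is also classical that the jackknife variance is biased [14] and that the skewness of a U-statistic involves its second Hoeffding projection [15]. We know of no earlier result that turns these effects into a detection limit for all functions of the pseudo-values.

In this paper, we prove such a limit and show that it is attained for independent coordinates, under the moment and growth conditions of [2]. We use moment matching and Hermite polynomials in the tradition of [16,17], and bound cumulants by counting spanning trees as in [18,19]. The main new step constructs mixtures of null models that imitate a signal in the entire joint law of the pseudo-values.

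Section 2 states the problem and defines the test. Section 3 gives the results, Section 4 evaluates them in polynomial dimension, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Methodology

Let $X_1,\dots,X_n$ be i.i.d. copies of a random vector $X$. For $s=1,\dots,q$, let $\Phi_s$ be a symmetric kernel of order $m$ with mean $u_s$, and set
$$
\tilde u_s=\binom nm^{-1}\sum_{i_1<\dots<i_m}\Phi_s(X_{i_1},\dots,X_{i_m}).
$$
Write $\tilde u_s^{-i}$ for this statistic computed without $X_i$. The pseudo-values and the jackknife variance are
$$
\hat u_{i,s}=n\tilde u_s-(n-1)\tilde u_s^{-i},\qquad
\hat\sigma_{ss}=\frac1{n-1}\sum_{i=1}^n(\hat u_{i,s}-\tilde u_s)^2 .
$$
The pseudo-values of coordinate $s$ have average $\tilde u_s$. For fixed $0<\beta\le1/2$, we test
$$
\mathbf H_0:u=u_0\quad\text{versus}\quad
\mathbf H_1(\rho):\#\{s:|u_s-u_{0,s}|\ge\rho\}\ge q^{1-\beta}.
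$$

A *pseudo-value test* is any possibly randomized test that depends on the data only through the matrix $(\hat u_{i,s})$. This includes the test of [2], every mean test applied to the pseudo-values, and every bootstrap that resamples or reweights them.

Put $k=\lceil\log q/\log n\rceil$ and define
$$
\rho_\ell=\sqrt{\frac\ell n}\,\max\Big\{q^{\beta-1/2},\,q^\beta\Big(\frac\ell n\Big)^{\ell}\Big\}^{1/(6\ell-4)},
\qquad \rho_*=\min_{1\le\ell\le k}\rho_\ell. \tag{1}
$$

To construct a test, define the Hermite polynomials by $e^{tx-vt^2/2}=\sum_jH_j(x;v)t^j/j!$. For an integer $1\le\ell\le k$, set $D=6\ell-4$ and
$$
G(x;v)=H_D(x;v)+A_1^\ell(\ell^4/n)^{\ell-1}H_2(x;v).
$$
Let $W_s=\sqrt n(\tilde u_s-u_{0,s})$ and
$$
S=\sum_{s=1}^qG(W_s;\hat\sigma_{ss}),\qquad
\Lambda=\ell^{D/2}\max\{\sqrt q,\ q(\ell/n)^\ell\}.
$$
With constants $A_1,A_2,A_3$ chosen below, the test is
$$
\phi_\ell=\mathbf 1\Big\{S>A_2^\ell\Lambda\ \text{ or }\ \max_s|W_s|>A_3\sqrt{\log q}\Big\}. \tag{2}
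$$

**Remark 1.** For a fixed even degree $D$, the sum $\sum_sH_D(W_s;\hat\sigma_{ss})$ has null fluctuations of order $\sqrt q$. Its null mean is unknown and is $O(qn^{-\lceil D/6\rceil})$. These two terms produce the maximum in (1). The bound on the mean gains a power of $n$ at degrees $2,8,14,\dots$. The $H_2$ term in $G$ prevents very weak signals from making negative contributions.

## 3. Theoretical Analysis

Let $\Psi_s=\Phi_s-u_s$ and $g_s(X_1)=\mathbb E\{\Psi_s(X_1,\dots,X_m)\mid X_1\}$.

**Assumption 1.** *The order $m\ge2$ is fixed, $q\to\infty$ with $n$, and $\log q=O(n^\delta)$ for some $0<\delta<1/7$.*

**Assumption 2.** *$\mathbb E\exp(|\Psi_s|/K)\le2$ for all $s$.*

**Assumption 3.** *$\mathbb E g_s^2\ge b>0$ for all $s$.*

**Assumption 4.** *$X$ consists of $q$ independent blocks, and $\Phi_s$ depends only on block $s$.*

These conditions imply Assumptions 1–4 of [2], so our lower bound also applies to the class considered there. A *model* is a choice of kernels and of a law for $X$ satisfying Assumptions 2–4. Taking suprema over models, define
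$$
\mathcal R(\phi,\rho)=\sup_{\mathbf H_0}\mathbb E\phi+\sup_{\mathbf H_1(\rho)}\mathbb E(1-\phi).
$$

**Theorem 1.** *Suppose Assumptions 1–4 hold, and fix $0<\beta\le1/2$ and $0<\alpha<1$. There are constants $A_1,A_2,A_3,C_*$, depending only on $m,K,\alpha$, such that for all large $n$,*
$$
\mathcal R(\phi_\ell,C_*\rho_\ell)\le\alpha\qquad(1\le\ell\le k).
$$

For the lower bound, let each block lie in $\mathbb R^6$ and use the kernel
$$
\Phi^\circ(x,x')=\frac12\sum_{j=1}^3(x_jx'_{j+3}+x'_jx_{j+3}).
$$
It estimates the inner product of two mean vectors in $\mathbb R^3$. For $m>2$, average it over all pairs of arguments. This changes neither the U-statistic nor its pseudo-values.

**Theorem 2.** *Suppose Assumptions 1–4 hold with $b\le3/m^2$ and $K\ge K_0$, where $K_0$ is an absolute constant. Fix $0<\beta\le1/2$ and $0<\alpha<1$. There is $c_*=c_*(\alpha,\beta)>0$ such that, for all large $n$, every pseudo-value test satisfies*
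$$
\mathcal R(\phi,c_*\rho_*)\ge1-\alpha .
$$
*This remains true when every kernel is known to be $\Phi^\circ$.*

Thus $\rho_*$ is the minimax rate of pseudo-value tests. For comparison, we record the classical raw-data rate [4,6,7] in our setting.

**Proposition 1.** *Under the conditions of Theorem 2, the minimax rate among all tests based on $X_1,\dots,X_n$ is $\rho_{\rm raw}=n^{-1/2}q^{-(1-2\beta)/4}$.*

**Corollary 1.** *Suppose the conditions of Theorem 2 hold.*

*(i) If $\beta<1/2$, then $\rho_*\asymp\rho_{\rm raw}$ if and only if $q=O(n^2)$.*

*(ii) If $\log q\ge(\log n)^2$, then*
$$
\rho_*\asymp\Big(\frac{\log q}{n\log n}\Big)^{(2-\beta)/3},
$$
*and (2) attains this rate with a choice of $\ell$ that does not depend on $\beta$.*

For example, let $\log q=n^\delta$ and $\beta<1/2$. The raw data then reveal signals of size $\exp(-cn^\delta)$ for a small $c>0$. No pseudo-value test can uniformly detect signals of size $n^{-2/3}$.

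## 4. Examples

For $q=n^a$ with $a$ fixed, (1) gives $\rho_*\asymp n^{-r}$, where
$$
r=\frac12+\max_{1\le\ell\le\lceil a\rceil}\frac{\min(a/2,\ell)-a\beta}{6\ell-4}.
$$
Table 1 evaluates this formula. The guarantee in [2] has exponent $1/2$, up to a logarithm, in every column.

**Table 1.** Exact rate exponents for $\beta=1/4$. Larger values mean that weaker signals are detectable.

| $a$ | 1 | 2 | 3 | 4 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Raw data | 5/8 | 3/4 | 7/8 | 1 | 5/4 | 3/2 | $\infty$ |
| Pseudo-values | 5/8 | 3/4 | 5/8 | 5/8 | 17/28 | 3/5 | 7/12 |
| Optimal degree $D$ | 2 | 2 | 2 | 8 | 14 | 20 | $\infty$ |

## 5. Discussion

For dense signals in independent coordinates, the power guarantee of [2] can be improved to $\rho_*$. No test that uses only the pseudo-values can do better in the worst case. To recover the raw-data rate, it suffices to retain the U-statistics of two half-samples.

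Several limitations remain. The constants are not sharp, and the test requires an upper bound on $K$. Theorem 1 does not cover the general dependence allowed in [2]. The lower bound uses an unbounded kernel and distributions that vary with $n$. We have not proved it for bounded kernels such as Kendall's tau.

## Appendix A. Proof of the Main Theorems

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n,q,\ell$. Assumption 1 gives
$$
k^7=o(n),\qquad n^{k-1}\le q\le n^k,\qquad (k/n)^k\le q^{-1/2}. \tag{A1}
$$

### Appendix A.1. Useful Lemmas

For the upper bound, fix one coordinate and write $W=\sqrt n(\tilde u-u)$ and $V=\hat\sigma$. Let $\Psi_I$ be the centered kernel evaluated on the $m$-set $I$, and let $\bar\Psi_i$ be its average over sets containing $i$. Since $\hat u_i-\tilde u=\frac{m(n-1)}{n-m}(\bar\Psi_i-W/\sqrt n)$,
$$
V=a_n\Big(\frac1n\sum_i\bar\Psi_i^2-\frac{W^2}n\Big)
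=a_n\binom nm^{-2}\sum_{I,J}\Big(\frac{n|I\cap J|}{m^2}-1\Big)\Psi_I\Psi_J, \tag{A2}
$$
where $a_n=m^2n(n-1)/(n-m)^2$.

**Lemma A1.** *For $x>0$, $\mathbb P(|W|>x)\le2\exp\{-c\min(x^2,x\sqrt n)\}$. For $2\le p\le n^{1/5}$, $\|W\|_p\le C\sqrt p$ and $\|V\|_p\le C$.*

**Proof.** A U-statistic is an average of means of $\lfloor n/m\rfloor$ independent kernel values [20]. By convexity, the moment generating function bound behind Bernstein's inequality applies to $W$, which gives both claims about $W$. By (A2) and Jensen's inequality, $V$ is at most $a_n$ times the U-statistic with kernel $\Psi^2$. The Marcinkiewicz–Zygmund inequality then gives $\|V\|_p\le C+C\sqrt{p/n}\,p^2\le C$. ∎

**Lemma A2.** *There is $A_1=A_1(m,K)$ such that, for $1\le\ell\le k$ and all real $\mu$,*
$$
|\mathbb EG(W;V)|\le C^\ell\ell^{D/2}(\ell/n)^\ell,
$$
$$
\mathbb EG(W+\mu;V)\ge c^\ell\mu^D-C^\ell\ell^{D/2}(\ell/n)^\ell,
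$$
$$
\mathbb EG(W+\mu;V)^2\le C^\ell(\ell^D+\mu^{2D}).
$$

For the lower bound, $\|\nu\|$ denotes the total variation norm of a signed measure.

**Lemma A3.** *Let $I$ be a compact interval of positive length, $N\ge1$ and $0\le a\le N$. There is a finitely supported signed measure on $I$, of norm at most $C_I^N$, that integrates every polynomial of degree at most $N$ to its coefficient of $x^a$.*

**Proof.** Use Lagrange interpolation at $N+1$ equally spaced points. Every coefficient of the $i$th basis polynomial has absolute value at most $(1+\max_I|x|)^N(N/|I|)^N/\{i!(N-i)!\}$. Sum over $i$ and use $N^N\le e^NN!$. ∎

We now define the least favorable family. Let $Z,\xi_1,\xi_2,\zeta_1,\zeta_2$ be independent standard normal variables. The nuisance parameter $\vartheta=(v,\lambda_1,\lambda_2,\gamma_1,\gamma_2)$ ranges over
$$
\Theta=[3,4]\times[-\lambda_0,\lambda_0]^2\times[1,2]^2,
$$
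where $\lambda_0\le1$ is a small absolute constant. Set $\eta_j=\xi_j+\sqrt{\gamma_j-1}\,\zeta_j$ and
$$
Y=u+\sqrt{v-2}\,Z+\xi_1+\xi_2+\frac2{n-2}\sum_{j=1}^2\lambda_j(\eta_j^2-\gamma_j).
$$
One block of data is $(Y,\lambda_1\eta_1,\lambda_2\eta_2,1,\eta_1,\eta_2)$, so that
$$
\Phi^\circ=\tfrac12(Y+Y')+\lambda_1\eta_1\eta_1'+\lambda_2\eta_2\eta_2'. \tag{A3}
$$
This kernel has mean $u$ and satisfies Assumption 2 with an absolute constant $K_0$. Its order-$m$ version has $g=(Y-u)/m$, so $\mathbb Eg^2\ge3/m^2$. Let $f_\vartheta$ be the density on $\mathbb R^n$ of its pseudo-values when $u=0$.

Put $N=30k$ and $L=\lceil N\log n\rceil$, so that $L\le n^{1/6}$. Let $\omega$ be the law of $3$ plus a sum of independent uniform variables, $N$ of them on $[0,1/(2N)]$ and $3L$ on $[0,1/(6L)]$. This is a standard smoothing device [21]. Define $\omega_l=(-2)^l\omega^{(l)}$, a signed measure on $[3,4]$. Differentiating $l$ distinct factors of the convolution gives
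$$
\|\omega_l\|\le(8N)^l\quad(l\le N),\qquad \|\omega_l\|\le(24L)^l\quad(l\le3L).
$$

For $t\in\mathbb R^n$, write $\tau=\mathbf 1^\top t/\sqrt n$ and $w=|t|^2$. Let $\varphi_v$ be the $N(0,vI_n)$ density. For a polynomial $p(t)$, define
$$
[p]=\int p(-\nabla)\varphi_v\,\omega(dv).
$$
The heat equation $\Delta\varphi_v=2\partial_v\varphi_v$ gives $[w^lp]=\int p(-\nabla)\varphi_v\,\omega_l(dv)$. For $v\ge1$, the $j$th derivative of $\varphi_v$ in a unit direction has $L^1$ norm at most $\sqrt{j!}$. Hence
$$
\|[\tau^jw^l]\|_1\le\sqrt{j!}\,(24L)^l\qquad(l\le3L). \tag{A4}
$$

The next lemma says that even derivatives in the signal direction are nearly signed mixtures of null laws.

**Lemma A4.** *For $1\le j\le3k$, there is a signed measure $\nu_j$ on $\Theta$ with $\nu_j(\Theta)=0$ and*
$$
\|\nu_j\|\le C^kk^j(n/k)^{\lceil j/3\rceil},\qquad
\Big\|\int f_\vartheta\,\nu_j(d\vartheta)-[\tau^{2j}]\Big\|_1\le n^{-2k},
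$$
*where $C$ is absolute.*

### Appendix A.2. Proof of Lemma A2

**Step 1: cumulants.** As formal power series,
$$
\sum_{j\ge0}\frac{t^j}{j!}\mathbb EH_j(W+\mu;V)=\exp\Big(\mu t+\sum_{j\ge2}r_jt^j\Big),\qquad
r_j=\sum_{a+2a'=j}\frac{(-1/2)^{a'}}{a!\,a'!}\operatorname{cum}_{a,a'}.
$$
Here $\operatorname{cum}_{a,a'}$ is the joint cumulant of $a$ copies of $W$ and $a'$ copies of $V$. We claim that
$$
|r_2|\le C/n,\qquad |r_j|\le(Cj^2)^jn^{1-j/2}\quad(j\ge3). \tag{A5}
$$

For $2r_2=\mathbb EW^2-\mathbb EV$, compare (A2) with $W^2=n\binom nm^{-2}\sum_{I,J}\Psi_I\Psi_J$. Disjoint pairs have mean zero. Pairs sharing one index form a fraction $O(1/n)$ of all pairs, and their two weights, apart from the factor $\binom nm^{-2}$, differ by $O(1)$. The remaining pairs form a fraction $O(n^{-2})$ and have weights $O(n)$. This proves the first bound.

Both $W/\sqrt n$ and $V$ are linear combinations of variables that each involve at most $2m$ observations. The absolute coefficients sum to at most $C$, and those involving a given observation sum to at most $C/n$.

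Put $p=a+a'$ and expand the cumulant by multilinearity. A term vanishes unless its $p$ index sets have a connected intersection graph. Summing over the $p^{p-2}$ spanning trees bounds the total absolute weight of such terms by $C^pp^pn^{1-p}$. By the moment–cumulant formula and Hölder's inequality, each cumulant is at most $p^p$ times the product of the $L^p$ norms of its arguments. Assumption 2 bounds this product by $(Cj)^j$. Therefore
$$
|\operatorname{cum}_{a,a'}|\le(Cj)^jp^{2p}n^{1-p+a/2}.
$$
Since $p-a/2=j/2$ and $a!\,a'!\ge(p/2e)^p$, (A5) follows.

**Step 2: null moments.** Set
$$
\kappa=(\ell/n)^{1/3},\qquad \theta=\ell^{2/3}n^{-1/6},\qquad t_0=\ell/\theta=\kappa\sqrt n.
$$
Then $\theta^{D-2}=(\ell^4/n)^{\ell-1}$, $\theta^2\kappa^2=\ell^2/n$ and $\theta^D\kappa^2=\ell^{D/2}(\ell/n)^\ell$.

Let $R(t)=\sum_{j=2}^Dr_jt^j$. For a power series $f=\sum_j f_jt^j$, put
$$
\|f\|_\circ=\sum_j|f_j|\,t_0^j\,\kappa^{-(j\bmod3)}.
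$$
This norm is submultiplicative, because $\kappa\le1$ and $j\bmod 3$ is subadditive. By (A5), the terms $j\le5$ contribute at most $C\ell$ to $\|R\|_\circ$. A term with $6\le j\le D$ contributes at most $\ell(Cj^2)^5(Cj^2\kappa)^{j-5}$. By (A1), $D^2\kappa\to0$ uniformly in $\ell\le k$. Thus $\|R\|_\circ\le C\ell$ and $\|e^R\|_\circ\le C^\ell$. Using $j!\le(6\ell)^j$, we obtain
$$
|\mathbb EH_j(W;V)|\le C^\ell\theta^j\kappa^{j\bmod3}\qquad(0\le j\le D). \tag{A6}
$$

**Step 3: large signals.** Fix a small absolute constant $\varepsilon>0$. Since $\sum_j|r_j|t_0^j\le C\ell$, there is a constant $A_0\ge1$ such that
$$
\sum_{j=2}^Dj^2|r_j||t|^j\le\varepsilon\ell\qquad(|t|\le12t_0/A_0).
$$
Suppose that $|\mu|>A_0\theta$, and put $F(t)=\mu t+R(t)$. Recall that $2\ell\le D\le6\ell$. Every real $z$ with $\mu z\in[D/2,2D]$ satisfies $|z|\le12t_0/A_0$. By the intermediate value theorem, one such $z$ satisfies $zF'(z)=D$. For this $z$, we have $F(z)\ge0$ and
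$$
F(ze^{i\psi})-F(z)-iD\psi=D(e^{i\psi}-1-i\psi)+E(\psi),\qquad |E(\psi)|\le\varepsilon D\psi^2,
$$
where we used $|e^{ix}-1-ix|\le x^2/2$. Now
$$
\frac1{2\pi}\int_{-\pi}^\pi e^{D(e^{i\psi}-1-i\psi)}d\psi=\frac{e^{-D}D^D}{D!}\ge\frac1{3\sqrt D}.
$$
Adding $E(\psi)$ to the exponent changes this quantity by at most
$$
\int_{\mathbb R}e^{-2D\psi^2/\pi^2}(e^{\varepsilon D\psi^2}-1)\,d\psi\le\frac1{6\sqrt D},
$$
provided that $\varepsilon$ is small. Cauchy's formula for the coefficient of $t^D$ in $e^{F(t)}$, with $D$ even, yields
$$
\mathbb EH_D(W+\mu;V)\ge\frac12\Big(\frac D{ez}\Big)^De^{F(z)}\ge\frac12\Big(\frac\mu{2e}\Big)^D. \tag{A7}
$$

**Step 4: small signals.** Suppose that $|\mu|\le A_0\theta$. Apply (A6) to the identity $H_D(W+\mu;V)=\sum_j\binom Dj\mu^{D-j}H_j(W;V)$. Since $D\equiv2\pmod3$,
$$
|\mathbb EH_D(W+\mu;V)|\le C^\ell\theta^{D-2}(\theta^2\kappa^2+\theta\kappa|\mu|+\mu^2)
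\le C_1^\ell\theta^{D-2}(\theta^2\kappa^2+\mu^2)
$$
for some $C_1\ge1$. For every $\mu$, we also have $\mathbb EH_2(W+\mu;V)=\mu^2+2r_2=\mu^2+O(\theta^2\kappa^2)$.

Take $A_1=2C_1$. Setting $\mu=0$ proves the first assertion. For $|\mu|\le A_0\theta$,
$$
\mathbb EG(W+\mu;V)\ge\theta^{D-2}\mu^2-C^\ell\theta^D\kappa^2\ge A_0^{2-D}\mu^D-C^\ell\theta^D\kappa^2.
$$
Together with (A7), this proves the second assertion.

Finally, $H_D(x;v)=\mathbb E(x+i\sqrt vZ)^D$ gives $H_D(x;v)^2\le C^\ell\{x^{2D}+(\ell v)^D\}$. Lemma A1 and $\ell^4\le n$ prove the third assertion. ∎

### Appendix A.3. Proof of Lemma A4

**Step 1: the pseudo-values.** Let $Z,\xi_j,\eta_j$ now denote vectors of $n$ independent copies. The pseudo-values of $(Y+Y')/2$ are the $Y_i$. Those of the kernel $xx'$, evaluated on $x\in\mathbb R^n$, are
$$
\frac{2x_i\mathbf 1^\top x-2x_i^2}{n-2}-\frac{(\mathbf 1^\top x)^2-|x|^2}{(n-1)(n-2)}.
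$$
The quadratic correction in $Y$ cancels the term $-2x_i^2/(n-2)$. When $u=0$, the vector of pseudo-values of (A3) is therefore
$$
\sqrt{v-2}\,Z+\xi_1+\xi_2+\lambda_1B_{\gamma_1}(\eta_1)+\lambda_2B_{\gamma_2}(\eta_2),
$$
where
$$
B_\gamma(x)=\frac{2(\mathbf 1^\top x)x-2\gamma\mathbf 1}{n-2}-\frac{(\mathbf 1^\top x)^2-|x|^2}{(n-1)(n-2)}\mathbf 1 .
$$

**Step 2: expansion of the density.** For $\eta\sim N(0,\gamma I_n)$, define
$$
p_{a,\gamma}(t)=\frac1{a!}\mathbb E\{t^\top B_\gamma(\eta+t)\}^a .
$$
We claim that, uniformly over $\Theta$,
$$
\Big\|f_\vartheta-\sum_{a+a'<L}\lambda_1^a\lambda_2^{a'}(p_{a,\gamma_1}p_{a',\gamma_2})(-\nabla)\varphi_v\Big\|_1\le e^{-L}. \tag{A8}
$$
Indeed, $f_\vartheta(x)=\mathbb E\varphi_{v-2}(x-\xi_1-\xi_2-h)$ with $h=\sum_j\lambda_jB_{\gamma_j}(\eta_j)$. The Taylor remainder of order $L$ in $h$ has $L^1$ norm at most $\mathbb E|h|^L/\sqrt{L!}$. The $L^{2L}$ norms of $\mathbf 1^\top\eta_j$ and $|\eta_j|$ are $O(\sqrt{nL})$ and $O(\sqrt n)$. Hence $\mathbb E|h|^L\le(C\lambda_0\sqrt L)^L$, and a small $\lambda_0$ makes the remainder at most $e^{-L}$.

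Tilting by $e^{t^\top\xi_j}$ shifts $\eta_j$ by $t$. The coefficient of $\lambda_1^a\lambda_2^{a'}$ thus has Laplace transform $p_{a,\gamma_1}(t)p_{a',\gamma_2}(t)e^{vw/2}$. This identifies the coefficient and proves (A8).

The polynomial $p_{a,\gamma}$ has degree at most $3a$ in $t$ and at most $a$ in $\gamma$. It is invariant under orthogonal maps fixing $\mathbf 1$, so it has the form $\sum_{j+2l\le3a}c_{jl}\tau^jw^l$.

Let $1\le a\le L$, $\gamma\in[1,2]$, $|t|^2\le L$ and $x=\eta+t$. The $L^{2a}$ norms of $\mathbf 1^\top x$, $t^\top x$ and $|x|$ are $O(\sqrt{nL})$, $O(L)$ and $O(\sqrt n)$. Consequently,
$$
|p_{a,\gamma}(t)|\le(CL^{3/2}/\sqrt n)^a\le(Cn^{-1/4})^a.
$$
Apply Lemma A3 in the variables $\tau/\sqrt L\in[-1/2,1/2]$ and $w/L\in[1/2,1]$. This gives $\sum|c_{jl}|L^{j/2+l}\le(Cn^{-1/4})^a$. By (A4),
$$
\|[w^lp_{a,\gamma_1}p_{a',\gamma_2}]\|_1\le(24L)^l(Cn^{-1/4})^{a+a'}\qquad(l\le3k,\ a+a'<L). \tag{A9}
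$$

**Step 3: three polynomials.** We have $t^\top B_\gamma(x)=x^\top Mx-\gamma\operatorname{tr}M$, where
$$
M=\frac{t\mathbf 1^\top+\mathbf 1t^\top}{n-2}-\frac{(\mathbf 1^\top t)(\mathbf 1\mathbf 1^\top-I_n)}{(n-1)(n-2)}.
$$
It follows that
$$
p_{a,0}=\frac{(t^\top Mt)^a}{a!},\qquad
p_{2,\gamma}=\frac12(t^\top Mt)^2+2\gamma|Mt|^2+\gamma^2\operatorname{tr}M^2. \tag{A10}
$$
Put $y=\tau^2$, $d_1=n/\{(n-1)(n-2)\}$ and $d_2=nd_1^2$. Both $d_1$ and $d_2$ are at least $1/n$. Direct calculation gives
$$
\begin{aligned}
\operatorname{tr}M^2&=-d_1P_1,& P_1&=y-\tfrac{2(n-1)}{n-2}w,\\
|Mt|^2&=-d_2P_2,& P_2&=y^2-yw-(1-\tfrac1n)^2w^2,\\
(t^\top Mt)^2&=d_2P_3,& P_3&=y\{y-(2-\tfrac1n)w\}^2.
\end{aligned}
$$
Set $P_0=1$ and $P_{3r+e}=P_3^rP_e$ for $e=0,1,2$. The polynomials $P_1,P_2,P_3$ are homogeneous in $(y,w)$, monic in $y$, and have bounded coefficients. Hence, for $e\le2$, $yP_e$ is a combination of the $w^{e+1-i}P_i$, $i\le e+1$, with bounded coefficients. Induction on $j$ gives
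$$
y^j=\sum_{i=0}^jc'_{ji}\,w^{j-i}P_i,\qquad\sum_i|c'_{ji}|\le C^j. \tag{A11}
$$

**Step 4: the signed measures.** Fix $1\le j\le3k$ and $i=3r+e\le j$, and put $l=j-i$. Form a product measure on $\Theta$, using $\omega_l$ for $v$. In the other four variables, use Lemma A3 with degree $N$ to extract the coefficient of
$$
\lambda_1^{2r}\gamma_1^0\times
\begin{cases}
\lambda_2^0\gamma_2^0,&e=0,\\
\lambda_2^2\gamma_2^2,&e=1,\\
\lambda_2^2\gamma_2^1,&e=2.
\end{cases}
$$
This measure has norm at most $C^kk^l$. Its total mass is zero, because either $l\ge1$ or a positive power of $\lambda_1$ or $\lambda_2$ is extracted.

Integrate (A8) against this measure. By (A10), the terms with $a,a'\le N$ give exactly $\chi[w^lP_i]$. Here $\chi$ equals $d_2^r/(2r)!$ times $1$, $-d_1$ or $-2d_2$, for $e=0,1,2$ respectively. Thus
$$
|\chi|^{-1}\le(2k)^{2r}n^{\lceil i/3\rceil}\le n^{2k}.
$$
By (A9), all other terms and the remainder have total $L^1$ norm at most
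$$
C^kL^{3k}\Big\{\sum_{d>N}(d+1)(Cn^{-1/4})^d+e^{-L}\Big\}\le C^kn^{-7k}.
$$
After division by $\chi$, the measure represents $[w^{j-i}P_i]$ with error at most $C^kn^{-5k}$. Since $i-2r\ge\lceil i/3\rceil$, its norm is at most
$$
C^kk^{j-i+2r}n^{\lceil i/3\rceil}\le C^kk^j(n/k)^{\lceil j/3\rceil}.
$$
Combining these measures according to (A11) produces $\nu_j$. ∎

### Appendix A.4. Proof of Theorem 1

Put $\mu_s=\sqrt n(u_s-u_{0,s})$. By Lemma A1, we can choose $A_3$ so that $\max_s|W_s-\mu_s|\le A_3\sqrt{\log q}$ with probability $1-o(1)$, uniformly over models.

Under $\mathbf H_0$, Lemma A2 and independence give $|\mathbb ES|\le C^\ell\Lambda$ and $\operatorname{Var}S\le C^\ell\Lambda^2$. For large $A_2$, Chebyshev's inequality bounds the type I error by $\alpha/3+o(1)$.

Under $\mathbf H_1(C_*\rho_\ell)$, the second condition in (2) holds with probability $1-o(1)$ if some $|\mu_s|>2A_3\sqrt{\log q}$. Suppose there is no such coordinate. The inequality $x^j\le j^je^x$, with $x=\frac12\log q$ and $j=D/2$, gives
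$$
\max_s\mu_s^D\le C^\ell\ell^{D/2}\sqrt q\le C^\ell\Lambda.
$$
Set $Q=\sum_s\mu_s^D$. Since $\Lambda=q^{1-\beta}(\sqrt n\rho_\ell)^D$ and $D\ge2\ell$, we have $Q\ge C_*^{2\ell}\Lambda$ when $C_*\ge1$. For large $C_*$, Lemma A2 yields
$$
\mathbb ES-A_2^\ell\Lambda\ge\tfrac12c^\ell Q,\qquad
\operatorname{Var}S\le C^\ell\Big(q\ell^D+\sum_s\mu_s^{2D}\Big)\le C^\ell\Lambda Q.
$$
The type II error is therefore at most $C^\ell\Lambda/Q\le(C/C_*^2)^\ell$. This is at most $\alpha/3$ for large $C_*$. ∎

### Appendix A.5. Proof of Theorem 2

By shifting $Y$ in each block, we may take $u_0=0$.

**Step 1: the number of matched moments.** Define
$$
\rho_\ell'=\sqrt{\ell/n}\;q^{(\beta-1/2)/(6\ell-4)}.
$$
By (A1), $\rho_*\le\rho_k=\rho_k'\le\sqrt{k/n}$. Let $\ell_0\le k$ be the smallest index with $\rho'_{\ell_0}\ge\rho_*$. Put $J=3(\ell_0-1)$, $\mu_*=\sqrt n\rho_*$ and $\mu=c_*\mu_*$, where $c_*<1$.

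For $\ell<\ell_0$, the maximum in (1) is attained by its second entry. Hence
$$
(\mu_*^2/k)^{3\ell-2}\le\min\{1,\ q^\beta(k/n)^\ell\}. \tag{A12}
$$

**Step 2: the cost of matching.** Let $\nu=\sum_{j=1}^J\mu^{2j}\nu_j/(2j)!$, with $\nu=0$ if $J=0$. For $j\le J$, put $\ell=\lceil j/3\rceil$, so that $\ell<\ell_0$ and $j\ge3\ell-2$. Lemma A4, (A12) and the inequality $1/(2j)!\le e^kk^{-2j}$ give
$$
q^{-\beta}\frac{\mu^{2j}\|\nu_j\|}{(2j)!}
\le q^{-\beta}C^k\Big(\frac{\mu^2}k\Big)^j\Big(\frac nk\Big)^\ell
\le C^kc_*^{2\ell}\min\{q^{-\beta}n^\ell,\,1\}.
$$
If $\ell\le\beta(k-1)/2$, then (A1) gives $n^\ell\le q^{\beta/2}$ and $C^k\le Cq^{\beta/2}$. Otherwise $k\le3\ell/\beta$. In both cases, the last display is at most $(C_\beta c_*^2)^\ell$.

Set $\varepsilon=2q^{-\beta}$. Summing over $j$, we obtain $\varepsilon\|\nu\|\le1/4$ for small $c_*$. Also $\varepsilon\le1/4$ for large $n$.

**Step 3: two priors.** Let $\pi$ be the prior on $(u,\vartheta)$ with $u=\lambda_1=\lambda_2=0$, $\gamma_1=\gamma_2=1$ and $v\sim\omega$. Let $\pi_\mu$ be the same prior, except that $u=\pm\mu/\sqrt n$ with an independent fair sign. Under these priors, the pseudo-values have densities $[1]$ and $\sum_{j\ge0}\mu^{2j}[\tau^{2j}]/(2j)!$, respectively.

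The positive and negative parts $\nu^\pm$ of $\nu$ have a common mass $z$. Regard them as measures concentrated on $u=0$, and define the probability measures
$$
\pi^{(0)}=(1-\varepsilon z)\pi+\varepsilon\nu^+,\qquad
\pi^{(1)}=(1-\varepsilon-\varepsilon z)\pi+\varepsilon\nu^-+\varepsilon\pi_\mu .
$$
Draw the parameters of the $q$ blocks independently from one of these priors. Under $\pi^{(0)}$, the null hypothesis holds. Under $\pi^{(1)}$, the number of signals of size $c_*\rho_*$ is $\operatorname{Bin}(q,2q^{-\beta})$. Thus $\mathbf H_1(c_*\rho_*)$ holds with probability $1-o(1)$.

**Step 4: indistinguishability.** Let $f^{(0)},f^{(1)}$ be the resulting densities of one column of pseudo-values. Then $f^{(0)}\ge[1]/2$, and Lemma A4 gives
$$
f^{(1)}-f^{(0)}=\varepsilon E_1+E_2,\qquad
E_1=\sum_{j>J}\frac{\mu^{2j}[\tau^{2j}]}{(2j)!},\qquad \|E_2\|_1\le e^kn^{-2k}.
$$
Put $D_0=2J+2=6\ell_0-4$. By the choice of $\ell_0$, $\mu^2/D_0\le c_*^2q^{(2\beta-1)/D_0}$. Apply the Cauchy–Schwarz inequality in $v$, and then the orthogonality of Hermite polynomials under $\varphi_v$. For small $c_*$,
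$$
\int\frac{E_1^2}{[1]}\le\sum_{j>J}\frac{\mu^{4j}}{(2j)!}
\le\sum_{i\ge D_0}\Big(\frac{e\mu^2}{D_0}\Big)^i\le2e^2c_*^4\,q^{2\beta-1}.
$$
Treating the regions $|E_2|\le\varepsilon|E_1|$ and $|E_2|>\varepsilon|E_1|$ separately gives
$$
\int\Big(\sqrt{f^{(1)}}-\sqrt{f^{(0)}}\Big)^2\le\int\frac{(f^{(1)}-f^{(0)})^2}{f^{(1)}+f^{(0)}}
\le8\varepsilon^2\int\frac{E_1^2}{[1]}+2\|E_2\|_1 .
$$
Squared Hellinger distance is subadditive over independent columns. The squared total variation distance between the two laws of the pseudo-value matrix is therefore at most
$$
64e^2c_*^4+2(e/n)^k.
$$
Every pseudo-value test consequently has $\mathcal R(\phi,c_*\rho_*)\ge1-8ec_*^2-o(1)$. A sufficiently small $c_*$ completes the proof. ∎

### Appendix A.6. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $\tilde u_s'$ and $\tilde u_s''$ be computed from disjoint half-samples. The statistic $n\sum_s(\tilde u_s'-u_{0,s})(\tilde u_s''-u_{0,s})$ has mean $\sum_s\mu_s^2$ and variance at most $C(q+\sum_s\mu_s^2)$. Under $\mathbf H_1(C_*\rho_{\rm raw})$, its mean is at least $C_*^2\sqrt q$. Chebyshev's inequality gives the upper bound.

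For the lower bound, use blocks $(Y,0,0,1,0,0)$ with $Y\sim N(u,v)$. Their pseudo-values determine the data. Steps 3 and 4 of Appendix A.5 apply with $J=0$, $\nu=0$ and $\mu=c_*\sqrt n\rho_{\rm raw}$. ∎

**Proof of Corollary 1.** We have $\rho_1/\rho_{\rm raw}=\max\{1,q^{1/4}n^{-1/2}\}$. For $\ell\ge2$ and $\beta<1/2$, we have $\rho_\ell/\rho_{\rm raw}\ge q^{3(1-2\beta)/16}\to\infty$. This proves (i).

For (ii), let $x\in[1,k]$ solve $(x/n)^x=q^{-1/2}$, and put $z=x/n$ and $\ell_1=\lceil x\rceil$. Then $x\asymp\log q/\log n\ge\log n$, so $\log q=O(x^2)$. It follows that
$$
\rho_{\ell_1}=\rho'_{\ell_1}\asymp\sqrt z\,q^{(\beta-1/2)/(6x)}=z^{(2-\beta)/3}.
$$
The index $\ell_1$ does not depend on $\beta$. It remains to show that no other index gives a smaller order.

For $\ell\ge\ell_1$, we have $\rho_\ell\ge\rho'_\ell\ge\rho'_{\ell_1}$. For $\ell<x$, the second entry in (1) gives
$$
\rho_\ell\ge\sqrt z\,(\ell/x)\,z^{(\ell-2\beta x)/(6\ell-4)}.
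$$
If $\ell\le\beta x$, the last factor is at least $e^{\beta x/(6\ell)}$, so $\rho_\ell\ge\beta\sqrt z/6$. If $\beta x<\ell<x$, its exponent is at most $(1-2\beta)/6+C/x$, and $z^{C/x}\ge c$ because $x\ge c\log n$. In both cases $\rho_\ell\ge cz^{(2-\beta)/3}$, which proves (ii). ∎
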